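\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent{\bf Proof:}\quad}
\newcommand{\eop}{\hfill\rule{9pt}{9pt}\medskip}

\title{A last-exit proof of the matrix-exponential formula for\\ Stochastic Fluid-Fluid Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

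\begin{document}
\maketitle

\begin{abstract}
Bean, O'Reilly and Palmowski studied stochastic fluid-fluid models with constant nonzero rates, in which the first level starts from an exponential density and an atom at zero. Their main result expresses, under certain boundary conditions, the law of this level at the in-out times of the second fluid through two matrix exponentials. We give a short, self-contained proof by a last-exit argument, and show that the boundary conditions are also necessary. We further show that their formula at the first return of the second fluid to zero is false as stated, and we prove a version of it with a taboo.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two buffers which fill and drain in a common random environment can be described by a stochastic fluid-fluid model (SFFM). These models were introduced by Bean and O'Reilly~\cite{BO14}, who expressed their performance measures through operators. In general the operators have to be approximated, for instance by the discontinuous Galerkin method of Bean et al.~\cite{DG}. Bean, O'Reilly and Palmowski~\cite{BOP} found a class of SFFMs in which the transition operator has an exact matrix form. The goal of this paper is to give a simpler proof of that result.

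We work with the SFFM $\{(\varphi(t),X(t),Y(t)):t\geq 0\}$ of~\cite{BOP}, which has the following components.
\begin{itemize}
\item The phase $\varphi(\cdot)$ is an irreducible continuous-time Markov chain on a finite set $\cS$, with generator ${\bf T}$. Given $\varphi(0)$, it is independent of the initial levels.
\item In phase $i$ the level $X(\cdot)$ moves at rate $c_i\neq 0$, except that it stays at $0$ when $X=0$ and $c_i<0$.
\item The level $Y(\cdot)$ obeys the same rule with rates $r_i\neq 0$. Its unbounded version is $\widetilde Y(t)=\int_0^t r_{\varphi(u)}du$.
\end{itemize}
Put $\cS_\pm=\{i:\pm c_i>0\}$ and $\cS^\pm=\{i:\pm r_i>0\}$. Subscripts $\pm$ on vectors and matrices denote blocks with respect to $\cS_+\cup\cS_-$. The \emph{in-out time} $\omega(y)$ is defined by $\int_0^{\omega(y)}|r_{\varphi(u)}|du=y$. We write $\cA_v=[0,v]$ and $\bar\cA_v=(v,\infty)$.

\medskip
\noindent{\bf Assumption 1.} The distribution $\bmu=[\mu_i]_{i\in\cS}$ of $(\varphi(0),X(0))$ consists of a density $\bnu(x)=\lambda e^{-\lambda x}\ba$ on $x>0$, for some $\lambda>0$ and some row vector $\ba\geq{\bf 0}$, and an atom $\bP$ at $x=0$ with $\bP_+={\bf 0}$.
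\medskip

This is the setting of~\cite{BOP}, and we assume it throughout. The main result there, \cite[Theorem 1]{BOP}, gives the law of $(\varphi(\omega(y)),X(\omega(y)))$ when an infinite sequence of boundary conditions is met. Its proof, the only one we know of, computes the generators of two operator semigroups. It then expands all powers of the second generator $D$ in sums of noncommuting matrix products, by induction, and identifies the law with the Taylor series $\sum_n y^n\bmu D^n/n!$.

Our proof (Theorem~\ref{th:main}) needs no generator, no such expansion, and no Taylor series of an unbounded operator. The reflection formula gives the desired expression up to one error term. The boundary conditions say that two vectors agree on $\cS_+$. The error term is determined at a last exit time, when the phase is in $\cS_+$, and so it vanishes. The same approach gives the converse, and a short proof of the sufficient conditions in~\cite[Theorem 2]{BOP}.

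The tools are classical. Looking backwards from the time of observation to a level crossing is the idea behind the duality of queues and ruin problems, see Asmussen~\cite{Asm95,APQ} and Ivanovs~\cite{Iva10}. Splitting of Markov additive processes at last exit times is treated by Ivanovs~\cite{Iva15}. We need neither theory, only the grid approximation familiar from proofs of the strong Markov property. The model in which one level is unbounded was analysed by matrix methods in~\cite{BO13}.

A further result, \cite[Theorem 3]{BOP}, states a similar formula at the first return of $\widetilde Y(\cdot)$ to zero. We do not prove that statement, because it is false: it fails in~\cite[Example 5]{BOP}. We give the exact calculation and a valid replacement. All references to~\cite{BOP} are to the arXiv version, which we have not compared with the journal version.

Section~\ref{sec:prelim} fixes the notation and recalls two elementary identities. Section~\ref{sec:main} contains the proof of the main result, Section~\ref{sec:return} deals with the first return to zero, and Section~\ref{sec:conc} concludes.

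\section{Preliminaries}\label{sec:prelim}

With ${\bf R}=\mathrm{diag}(r_i)$ and ${\bf C}=\mathrm{diag}(c_i)$, let
\[
\bQ=|{\bf R}|^{-1}{\bf T},\qquad \bG=|{\bf R}|^{-1}{\bf C}=\mathrm{diag}(g_i),\qquad \bK=\bQ+\lambda\bG,\qquad \bm=\ba+\bP .
\]
Then $\bmu([0,x])=\bm-e^{-\lambda x}\ba$ for all $x\geq 0$.

\subsection{The model on the in-out clock}

The time change $\omega(\cdot)$ multiplies each sojourn time in phase $i$ by $|r_i|$. Hence $J(y)=\varphi(\omega(y))$ is a Markov chain with generator $\bQ$, and $X(\omega(y))$ is a fluid level with rates $g_i$, reflected at $0$. Define
\[
Z(y)=\int_0^y g_{J(u)}du,\qquad W(y)=\max_{0\leq u\leq y}\big(Z(y)-Z(u)\big).
\]
Let $\PP_i$ be the law of $J(\cdot)$ started in $i$. For a row vector ${\bf w}\geq{\bf 0}$ put $\PP_{\bf w}=\sum_i w_i\PP_i$ and $\EE_{\bf w}=\sum_i w_i\EE_i$. We use two standard identities~\cite{APQ}:
\begin{align}
X(\omega(y))&=\max\{X(0)+Z(y),\,W(y)\},\label{eq:refl}\\
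\EE_i\big[e^{sZ(y)};\,J(y)=j\big]&=\big[e^{(\bQ+s\bG)y}\big]_{ij},\qquad s\in\mathbb{R}.\label{eq:mgf}
\end{align}
For~\eqref{eq:refl}, note that $X(\omega(y))\geq X(\omega(u))+Z(y)-Z(u)$ for all $u\leq y$. Equality holds at the last $u\leq y$ at which the buffer is empty, or at $u=0$ if there is none. For~\eqref{eq:mgf}, the matrices on the left form a semigroup by the Markov property, and they equal $\bI+(\bQ+s\bG)y+o(y)$ as $y\downarrow 0$.

\subsection{Boundary conditions}

As in~\cite{BOP}, the notation $\bmu e^{Dy}$ stands for the law at time $\omega(y)$,
\[
\big[\bmu e^{Dy}(\cA_v)\big]_j=\PP\big(\varphi(\omega(y))=j,\ X(\omega(y))\leq v\big).
\]
The density ${}_{D^n}\bnu$ and the atom ${}_{D^n}\bP$ of its $n$-th right derivative at $y=0$ are defined by
\begin{equation}\label{eq:defDn}
\frac{d^n}{dy^n}\,\bmu e^{Dy}(\cA_v)\Big|_{y=0}=\int_0^v{}_{D^n}\bnu(x)\,dx+{}_{D^n}\bP,\qquad v>0 .
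\end{equation}
We will see that they exist. With ${}_{D^n}\bnu(0)$ denoting the right limit at $0$, the \emph{boundary conditions} of~\cite{BOP} are
\begin{equation}\label{eq:bc}
{}_{D^n}\bnu_+(0)={}_{D^n}\bP_-\,\bQ_{-+}\bG_+^{-1}\qquad\text{for all }n\geq 0 .
\end{equation}

\section{Main result}\label{sec:main}

We first isolate the effect of the boundary at zero in a single error term.

\begin{lem}\label{lem:error}
Let $y\geq 0$, $v>0$, $j\in\cS$ and $E=\{W(y)>v,\ J(y)=j\}$. Under Assumption~1,
\begin{equation}\label{eq:error}
\big[\bmu e^{Dy}(\cA_v)\big]_j=\big[\bm e^{\bQ y}-e^{-\lambda v}\ba e^{\bK y}\big]_j-\Big(\PP_{\bm}(E)-\EE_{\ba}\big[e^{\lambda(Z(y)-v)};E\big]\Big).
\end{equation}
\end{lem}
\pf By~\eqref{eq:refl}, $X(\omega(y))\leq v$ if and only if $W(y)\leq v$ and $X(0)\leq v-Z(y)$. When $W(y)\leq v$ we have $v-Z(y)\geq 0$. So, integrating out $X(0)$,
\begin{equation}\label{eq:taboo}
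\big[\bmu e^{Dy}(\cA_v)\big]_j=\PP_{\bm}\big(W(y)\leq v,\,J(y)=j\big)-\EE_{\ba}\big[e^{\lambda(Z(y)-v)};\,W(y)\leq v,\,J(y)=j\big].
\end{equation}
Now write the event here as $\{J(y)=j\}\setminus E$ and apply~\eqref{eq:mgf} with $s=0$ and $s=\lambda$. \eop

Next we replace the boundary conditions by one identity.

\begin{lem}\label{lem:bc}
Under Assumption~1, the conditions~\eqref{eq:bc} are equivalent to
\begin{equation}\label{eq:match}
\big[\bm e^{\bQ u}\big]_+=\big[\ba e^{\bK u}\big]_+\qquad\text{for all }u\geq 0 .
\end{equation}
\end{lem}
\pf The event $E$ is empty when $y\max_i|g_i|\leq v$. Hence, by~\eqref{eq:error}, the derivative in~\eqref{eq:defDn} equals $\bm\bQ^n-e^{-\lambda v}\ba\bK^n$, which gives
\[
{}_{D^n}\bnu(0)=\lambda\ba\bK^n,\qquad {}_{D^n}\bP=\bm\bQ^n-\ba\bK^n .
\]
Since $\bK=\bQ+\lambda\bG$, it follows that ${}_{D^{n+1}}\bP={}_{D^n}\bP\,\bQ-{}_{D^n}\bnu(0)\bG$. Therefore, whenever ${}_{D^n}\bP_+={\bf 0}$,
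\begin{equation}\label{eq:step}
{}_{D^{n+1}}\bP_+={}_{D^n}\bP_-\,\bQ_{-+}-{}_{D^n}\bnu_+(0)\bG_+ .
\end{equation}
As $\bP_+={\bf 0}$, we conclude that~\eqref{eq:bc} holds if and only if $[\bm\bQ^n-\ba\bK^n]_+={\bf 0}$ for all $n\geq 0$. This is~\eqref{eq:match}. \eop

The `if' part of the next theorem is~\cite[Theorem 1]{BOP}.

\begin{thm}\label{th:main}
Under Assumption~1, the formula
\begin{equation}\label{eq:main}
\bmu e^{Dy}(\cA_v)=-\bmu(\bar\cA_v)\,e^{(|{\bf R}|^{-1}{\bf T}+\lambda|{\bf R}|^{-1}{\bf C})y}+\bmu([0,\infty))\,e^{(|{\bf R}|^{-1}{\bf T})y},
\end{equation}
in which $\bmu(\bar\cA_v)=e^{-\lambda v}\ba$ and $\bmu([0,\infty))=\bm$, holds for all $y,v>0$ if and only if the boundary conditions~\eqref{eq:bc} are met.
\end{thm}

\begin{Remark}
The idea is shown in Figure~\ref{fig:exit}. Weighting paths by $e^{\lambda Z(u)}$ under $\PP_{\ba}$ gives the same mass to each phase of $\cS_+$ at time $u$ as $\PP_{\bm}$ does. We apply this at the last time $\sigma$ at which $Z(\cdot)$ crosses $Z(y)-v$. That crossing is upwards, and the weight there is $e^{\lambda(Z(y)-v)}$.
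\end{Remark}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=stealth,yscale=0.8]
\draw[->] (0,0) -- (8,0) node[right] {\footnotesize $u$};
\draw[->] (0,0) -- (0,4.5) node[left] {\footnotesize $Z(u)$};
\draw[blue,thick] (0,1.5) -- (1.5,0.5) -- (3,2.5) -- (4,1.5) -- (6.5,4) -- (7,3.5);
\draw[dashed] (0,2) node[left] {\footnotesize $Z(y)-v$} -- (7,2);
\draw[dashed] (0,3.5) node[left] {\footnotesize $Z(y)$} -- (7,3.5);
\draw[dashed] (4.5,2) -- (4.5,0) node[below] {\footnotesize $\sigma$};
\draw[dashed] (7,3.5) -- (7,0) node[below] {\footnotesize $y$};
\node at (4.5,2) [red,circle,fill,inner sep=1.5pt]{};
\end{tikzpicture}
\end{center}
\caption{\footnotesize A path with $W(y)>v$. Just before $\sigma$ the phase is in $\cS_+$.}
\label{fig:exit}
\end{figure}

\pf Assume~\eqref{eq:bc}, and fix $y,v>0$ and $j\in\cS$. By Lemma~\ref{lem:error} it is enough to show that
\begin{equation}\label{eq:key}
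\PP_{\bm}(E)=\EE_{\ba}\big[e^{\lambda(Z(y)-v)};E\big].
\end{equation}
Let $O=\{u\in[0,y]:Z(y)-Z(u)>v\}$, so that $E=\{O\neq\varnothing,\ J(y)=j\}$. Let $\sigma_n$ be the largest point of the grid $\{0,y/n,2y/n,\ldots,y\}$ which lies in $O$. Let $E_n\subseteq E$ be the event that $\sigma_n$ exists, $J(\sigma_n)\in\cS_+$ and $J(y)=j$.

{\bf Step (i).}\quad For a grid point $u$, the event $F=E_n\cap\{\sigma_n=u\}$ depends only on the path of $J(\cdot)$ on $[u,y]$. Its conditional probability $q_i$ given $J(u)=i$ is zero for $i\notin\cS_+$. By the Markov property at $u$, \eqref{eq:mgf} and Lemma~\ref{lem:bc},
\[
\PP_{\bm}(F)=\sum_{i\in\cS_+}\big[\bm e^{\bQ u}\big]_i\,q_i=\sum_{i\in\cS_+}\big[\ba e^{\bK u}\big]_i\,q_i=\EE_{\ba}\big[e^{\lambda Z(u)};F\big].
\]
Summing over the grid, we obtain
\begin{equation}\label{eq:grid}
\PP_{\bm}(E_n)=\EE_{\ba}\big[e^{\lambda Z(\sigma_n)};E_n\big].
\end{equation}

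{\bf Step (ii).}\quad On $E$, put $\sigma=\sup O$. The set $O$ is open in $[0,y]$ and does not contain $y$, so $\sigma>0$ and $Z(\sigma)=Z(y)-v$. The phase is constant on some interval $(\sigma-\delta,\sigma)$. This interval contains points of $O$, at which $Z<Z(\sigma)$. Hence $Z(\cdot)$ has positive slope on it, so the phase there is in $\cS_+$ and the whole interval lies in $O$. It follows that, on $E$, the event $E_n$ occurs for all large $n$, and $\sigma_n\to\sigma$. Since $Z(\cdot)$ is bounded on $[0,y]$ by $y\max_i|g_i|$, bounded convergence in~\eqref{eq:grid} gives~\eqref{eq:key}.

Conversely, assume~\eqref{eq:main}. Letting $v\downarrow 0$, we see that $[\bm e^{\bQ y}-\ba e^{\bK y}]_j$ is the probability that $J(y)=j$ and $X(\omega(y))=0$. For $j\in\cS_+$ this probability is zero, because $J(\cdot)$ almost surely does not jump at $y$, and so the level has been rising just before. Thus~\eqref{eq:match} holds, and Lemma~\ref{lem:bc} gives~\eqref{eq:bc}. \eop

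\begin{Remark}
The hypothesis~\eqref{eq:bc} is the same if ${}_{D^n}\bnu$ and ${}_{D^n}\bP$ are computed by iterating the generator formula $\bmu D(\cA_v)=\bmu(\cA_v)\bQ-\bnu(v)\bG$ of~\cite{BOP}. Indeed, that formula maps $\bm-e^{-\lambda v}\ba$ to $\bm\bQ-e^{-\lambda v}\ba\bK$.

Only finitely many conditions need to be checked. By the Cayley--Hamilton theorem, the sequence $[\bm\bQ^n-\ba\bK^n]_+$ satisfies a linear recursion of order $2|\cS|$. So it suffices to verify~\eqref{eq:bc} for $n\leq 2|\cS|-2$.
\end{Remark}

We now recover the sufficient conditions of~\cite[Theorem 2]{BOP}. The other constraints listed there only ensure that $\bmu$ is a probability distribution.

\begin{thm}\label{th:suff}
In addition to Assumption~1, suppose that for some $\gamma,b,\beta>0$ we have $|c_i|=\gamma|r_i|$ for all $i$, and
\[
\bQ_{++}=-(b+\beta)\bI,\qquad \bQ_{--}=-b\bI,\qquad \lambda=\beta/\gamma,\qquad \bnu_+(0)=\bP_-\bQ_{-+}\bG_+^{-1}.
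\]
Then the boundary conditions~\eqref{eq:bc} are met.
\end{thm}
\pf Here $\bK$ has the same off-diagonal blocks as $\bQ$, while $\bK_{++}=-b\bI$ and $\bK_{--}=-(b+\beta)\bI$. For both ${\bf A}=\bQ$ and ${\bf A}=\bK$, block multiplication gives
\[
({\bf A}+b\bI)({\bf A}+(b+\beta)\bI)=\begin{bmatrix}\bQ_{+-}\bQ_{-+}&{\bf 0}\\ {\bf 0}&\bQ_{-+}\bQ_{+-}\end{bmatrix}.
\]
Hence $\bx_n=[\bm\bQ^n-\ba\bK^n]_+$ satisfies
\[
\bx_{n+2}+(2b+\beta)\bx_{n+1}+b(b+\beta)\bx_n=\bx_n\bQ_{+-}\bQ_{-+}.
\]
We have $\bx_0=\bP_+={\bf 0}$, and $\bx_1={\bf 0}$ by~\eqref{eq:step}. So $\bx_n={\bf 0}$ for all $n$, and Lemma~\ref{lem:bc} applies. \eop

\subsection{Numerical example}

\begin{exa}\label{ex:one}\rm
We take the parameters of~\cite[Example 5]{BOP}, namely $\cS=\{1,2\}$, $c_1=r_1=1$, $c_2=r_2=-1$, $\lambda=1$ and
\[
\bQ=\begin{bmatrix}-2&2\\1&-1\end{bmatrix},\qquad
\bK=\begin{bmatrix}-1&2\\1&-2\end{bmatrix},\qquad
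\ba=[\,0.2\ \ 0.6\,],\qquad \bm=[\,0.2\ \ 0.8\,].
\]
Both fluids have mean drift $-1/3$. Using $\bQ^2=-3\bQ$ and $\bK^2=-3\bK$, we find
\[
\bm e^{\bQ y}=\tfrac1{15}\big[\,5-2e^{-3y}\quad 10+2e^{-3y}\,\big],\qquad
\ba e^{\bK y}=\tfrac1{15}\big[\,5-2e^{-3y}\quad 5+4e^{-3y}\,\big].
\]
The first entries agree, so the boundary conditions are met and $\bmu e^{Dy}(\cA_v)=\bm e^{\bQ y}-e^{-v}\ba e^{\bK y}$.
\end{exa}

\section{First return to level zero}\label{sec:return}

Let $\theta=\inf\{t>0:\widetilde Y(t)=0\}$ and
\[
[\bmu\Phi(\cA_v)]_j=\PP\big(\theta<\infty,\ \varphi(\theta)=j,\ X(\theta)\leq v\big).
\]
The part of $\Phi$ with initial phase in $\cS^+$ is denoted by $\Psi$, and the part with initial phase in $\cS^-$ by $\Xi$. According to~\cite[Theorem 3]{BOP}, if Assumption~1 and~\eqref{eq:bc} hold and neither fluid is null recurrent, then
\begin{equation}\label{eq:claim}
\bmu\Phi(\cA_v)=\bm\bPhi-e^{-\lambda v}\ba\bPhi_\lambda
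\end{equation}
for certain matrices $\bPhi$ and $\bPhi_\lambda$ which do not depend on $v$. Example~\ref{ex:two} below shows that, in general, no such matrices exist. We first prove that a formula of this shape holds when the matrices carry a taboo.

Define $\tau$ by $\omega(\tau)=\theta$, with $\tau=\infty$ if $\theta=\infty$. For $s\geq 0$ and $v>0$, let
\[
[\bPhi_s(v)]_{ij}=\EE_i\big[e^{sZ(\tau)};\ \tau<\infty,\ W(\tau)\leq v,\ J(\tau)=j\big].
\]
These entries are at most $e^{sv}$, since $Z(\tau)\leq W(\tau)$.

\begin{thm}\label{th:return}
Under Assumption~1, for all $v>0$,
\begin{equation}\label{eq:return}
\bmu\Phi(\cA_v)=\bm\,\bPhi_0(v)-e^{-\lambda v}\ba\,\bPhi_\lambda(v).
\end{equation}
If moreover there is $\kappa\geq 0$ such that $c_i\leq\kappa r_i$ for all $i$, then the taboo $W(\tau)\leq v$ may be omitted in the rows $i\in\cS^+$. In that case the part $\Psi$ has the form~\eqref{eq:claim}.
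\end{thm}
\pf Identity~\eqref{eq:refl} holds path by path, and $\tau$ is a function of the path of $J(\cdot)$. So the derivation of~\eqref{eq:taboo} applies with $\tau$ in place of $y$ on $\{\tau<\infty\}$, and it gives~\eqref{eq:return}.

If $J(0)\in\cS^+$, then $\widetilde Y\geq 0$ on $[0,\theta]$. When $c_i\leq\kappa r_i$ for all $i$, we get, for $u\leq\tau<\infty$,
\[
Z(\tau)-Z(u)=\int_{\omega(u)}^{\theta}c_{\varphi(t)}dt\leq\kappa\big(\widetilde Y(\theta)-\widetilde Y(\omega(u))\big)\leq 0 .
\]
Hence $W(\tau)=0$. \eop

\subsection{Numerical example}

\begin{exa}\label{ex:two}\rm
The model of Example~\ref{ex:one} satisfies all the hypotheses of~\cite[Theorem 3]{BOP}. In it $Z=\widetilde Y$ and $Z(\tau)=0$. Almost surely, a return in phase $1$ requires a start in phase $2$. So~\eqref{eq:return} gives
\[
[\bmu\Phi(\cA_v)]_1=(0.8-0.6e^{-v})\,q(v),
\]
where $q(v)$ is the $\PP_2$-probability that $Z(\cdot)$ returns to $0$ before it falls below $-v$.

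The vector ${\bf h}=[\,2\ \ 1\,]^{\top}$ satisfies $\bK{\bf h}={\bf 0}$, so $e^{Z(u)}h_{J(u)}$ is a martingale by~\eqref{eq:mgf}. Stop it when $Z(\cdot)$ first returns to $0$ or falls below $-v$. This time is almost surely finite, because the drift is negative. The stopped martingale is bounded, and it ends at the value $2$ or $e^{-v}$ respectively. Thus $1=2q(v)+e^{-v}(1-q(v))$, and
\begin{equation}\label{eq:true}
[\bmu\Phi(\cA_v)]_1=(0.8-0.6e^{-v})\,\frac{1-e^{-v}}{2-e^{-v}} .
\end{equation}
As a rational function of $e^{-v}$, this has a pole at $2$. It is therefore not affine in $e^{-v}$, and~\eqref{eq:claim} fails for every choice of $\bPhi$ and $\bPhi_\lambda$. The value given in~\cite[Example 5]{BOP} is $0.4-0.3e^{-v}$. At $v=\log 2$ it equals $1/4$, whereas~\eqref{eq:true} equals $1/6$.

This calculation concerns $\Xi$. Reversing the signs of $r_1$ and $r_2$ leaves $\bQ$, $\bG$ and $\tau$ unchanged, and makes $Y(\cdot)$ transient, which the hypotheses allow. Then~\eqref{eq:true} shows that~\eqref{eq:claim} fails for $\Psi$ as well.
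\end{exa}

\begin{Remark}
The argument for~\eqref{eq:claim} in~\cite{BOP} uses the analogue of~\eqref{eq:main} with $\bQ-s{\bf H}$ in place of $\bQ$, where ${\bf H}$ is a diagonal matrix supported on $\cS^+$. The boundary conditions do not survive this change. In Example~\ref{ex:one} we have ${\bf H}=\mathrm{diag}(1,0)$ and
\[
\big[\bm(\bQ-s{\bf H})^2-\ba(\bK-s{\bf H})^2\big]_1=0.2\,s\neq 0\qquad\text{for }s>0 .
\]
\end{Remark}

\section{Conclusions}\label{sec:conc}

We have derived the main result of~\cite{BOP} in full from the reflection formula and the Markov property at fixed times. Under Assumption~1 its boundary conditions are necessary as well as sufficient. They say that the right-hand side of~\eqref{eq:main} puts no atom at zero in the phases where the level rises.

The first-return formula of~\cite{BOP} does not hold in general. Its replacement~\eqref{eq:return} is exact, but it is a probabilistic representation, and we have not given a method for computing the taboo matrices $\bPhi_s(v)$ for arbitrary rates. We leave this for future work.

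\begin{thebibliography}{9}

\bibitem{Asm95}
S.~Asmussen.
Stationary distributions for fluid flow models with or without Brownian noise.
{\em Stochastic Models}, 11:21--49, 1995.

\bibitem{APQ}
S.~Asmussen.
{\em Applied Probability and Queues}.
Springer, New York, second edition, 2003.

\bibitem{DG}
N.~Bean, A.~Lewis, G.~T. Nguyen, M.~M. O'Reilly, and V.~Sunkara.
A discontinuous Galerkin method for approximating the stationary distribution of stochastic fluid-fluid processes.
{\em Methodology and Computing in Applied Probability}, 24:2823--2864, 2022.

\bibitem{BO13}
N.~G. Bean and M.~M. O'Reilly.
A stochastic two-dimensional fluid model.
{\em Stochastic Models}, 29(1):31--63, 2013.

\bibitem{BO14}
N.~G. Bean and M.~M. O'Reilly.
The stochastic fluid-fluid model: a stochastic fluid model driven by an uncountable-state process, which is a stochastic fluid model itself.
{\em Stochastic Processes and their Applications}, 124(5):1741--1772, 2014.

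\bibitem{BOP}
N.~G. Bean, M.~M. O'Reilly, and Z.~Palmowski.
Matrix-analytic methods for the analysis of stochastic fluid-fluid models.
arXiv:2010.13077. Published in {\em Stochastic Models}, 38:416--461, 2022.

\bibitem{Iva10}
J.~Ivanovs.
Markov-modulated Brownian motion with two reflecting barriers.
arXiv:1003.4107, 2010.

\bibitem{Iva15}
J.~Ivanovs.
Splitting and time reversal for Markov additive processes.
arXiv:1510.03580, 2015.

\end{thebibliography}

\end{document}
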